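# Partial Evaluation Saves at Most a Polylogarithmic Factor in Worst-case Deterministic Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of an average of $m$ convex functions of $n$ variables, each given by its own black-box oracle. Inexact and incremental bundle methods try to save work by evaluating only some of the components at each iterate. We determine how much a deterministic method can save in the worst case, up to logarithmic factors independent of $m$.

Let $m$ and $n$ exceed absolute constants, and let the components be 1-Lipschitz on the unit ball. Accuracy $\epsilon\le 1/n$ then requires $\Omega(mn\ln(1/\epsilon)/\ln^4 n)$ oracle calls. For $\epsilon\le c/n^2$ the denominator improves to $\ln n$. The center-of-gravity method, which evaluates every component at every step, needs $O(mn\ln(1/\epsilon))$ calls.

We also obtain nearly matching bounds for smooth components, for smooth strongly convex components, and, when proximal calls are allowed, for lower accuracies. No relation between $m$ and $n$ is assumed.

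## 1 Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and suppose that
$$f=\frac1m\sum_{s=1}^m f_s$$
attains its minimum at a point $x^\star$ of the Euclidean unit ball $X$. In two-stage stochastic programming, evaluating $f_s$ means solving the subproblem of scenario $s$, and $m$ is often much larger than $n$.

Fábián (2000) showed that the Level Method of Lemaréchal, Nemirovskii, and Nesterov (1995) can work with approximate supporting hyperplanes. His purpose was to avoid paying for accurate data at every step. For sums, cheap inexact data are obtained by evaluating some components and using stored information for the others. This idea appears in the on-demand accuracy oracles of de Oliveira and Sagastizábal (2014) and Wolf et al. (2014), and in the incremental methods of van Ackooij and Frangioni (2018). We ask how much of the factor $m$ any deterministic scheme of this kind can save.

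A *call* specifies an index $s$ and either a point $x$ (a first-order call), or a point $z$ and a number $t>0$ (a proximal call). In the second case, $x$ is the minimizer of $f_s+|\cdot-z|^2/(2t)$ over $X$. The oracle returns $x$, $f_s(x)$, and a subgradient of $f_s$ at $x$. A *deterministic method* chooses each call, and its output $\hat x\in X$, as Borel functions of the earlier answers. Computation and memory are unlimited. All our hard instances are differentiable, so the choice of subgradients plays no role.

We treat three problem classes, each with a parameter $V$.

| Class | Assumption on each $f_s$ | Goal | $V$ |
|---|---|---|---|
| (L) | 1-Lipschitz on $X$ | $f(\hat x)-f(x^\star)\le\epsilon$ | $1/\epsilon$ |
| (S) | 1-Lipschitz gradient | $f(\hat x)-f(x^\star)\le\epsilon$ | $1/\sqrt\epsilon$ |
| (SC) | 1-strongly convex, $\kappa$-Lipschitz gradient | $\lvert\hat x-x^\star\rvert\le\epsilon$, where $\epsilon\le1/\kappa$ | $\sqrt\kappa$ |

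Let $\mathcal N$ be the least number of calls with which a deterministic method solves every problem of the class, and put $\tau=\min(n,V)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. For $m\ge72$ and $\tau\ge C$, we prove
$$c\,\frac{m\,\tau\ln(1/\epsilon)}{\ln^4\tau}\ \le\ \mathcal N\ \le\ C\,m\,\tau\ln(1/\epsilon). \tag{1}$$
If $V\ge Cn^2$, the denominator can be replaced by $\ln n$. The upper bound is attained by classical methods that evaluate all components at each step. The lower bound is the new result.

The closest earlier work is that of Woodworth and Srebro (2016), which followed Agarwal and Bottou (2015). They proved deterministic lower bounds of order $mV$, with an extra factor $\ln(1/\epsilon)$ in the strongly convex case. Their construction needs a dimension of the order of the total number of calls, so it does not apply when $m\gg n$. In fixed dimension, Nemirovsky and Yudin (1983) proved the high-accuracy bound $n\ln(1/\epsilon)$ for a single function.

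Carmon et al. (2021) proved a lower bound of order $m\epsilon^{-2/3}$ for the maximum of $m$ functions in sufficiently high dimension, valid also for randomized methods. Dong et al. (2022) improved on full evaluation when each component depends on few variables. When all components depend on all variables, their upper bound is again of order $mn$, up to logarithms. Inequality (1) shows that deterministic methods cannot avoid this product at high accuracy.

Section 2 constructs quadratic terms that stay hidden from a method in low dimension. Section 3 turns the constructions into complexity bounds.

## 2 Hiding Terms from a Deterministic Method

Call $p:\mathbb R^n\to\mathbb R$ *admissible* if $p(x)=|Ax+b|^2$ with $\|A\|\le1$ and $|b|\le1$. Then $\sqrt p$ is 1-Lipschitz.

**Definition 1** Let $J\ge1$ be an integer and $\alpha>0$. The following game starts with $p_1=\dots=p_m=0$.

A player makes $Jm$ moves. In each move the player names an index $s$ and a point, as a Borel function of the polynomials seen so far. After each move, an adversary may add to any $p_s$ squares of affine functions that vanish at all points named so far with index $s$. The polynomials must stay admissible.

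After the last move, the adversary presents $2^J$ *endings* $(p_1^\sigma,\dots,p_m^\sigma)$, each obtained by further additions of the same kind. Put
$$\Delta^\sigma(x)=\frac1m\sum_{s=1}^m\sqrt{p_s^\sigma(x)},\qquad E^\sigma=\{x\mid\Delta^\sigma(x)\le\alpha\}.$$
The adversary wins if each $\Delta^\sigma$ has a zero $x^\sigma\in X$, and the sets $E^\sigma$ are pairwise disjoint.

The pair $(J,\alpha)$ is *attainable in* $\mathbb R^n$ if, for every $m\ge36$ and every strategy of the player, there is a play that the adversary wins.

An addition changes neither the value nor the gradient of $p_s$ at a point already named with index $s$. This is what will keep oracle answers consistent.

Woodworth and Srebro use a chain $\sum_k(u_k^Tx-u_{k-1}^Tx)^2$ of the type found in Nesterov (2004). They give each new link to components that were not called in the last round, and choose $u_k$ orthogonal to all points called so far. This consumes one dimension per call.

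We instead correct each new linear function separately for each component, so that it vanishes at that component's own points. The corrections are least-squares fits with respect to common Gaussian rows, and the residuals of the fits are penalized. If the rows are well conditioned on the points of two components, small residuals force the two corrections to agree. Only typical *pairs* of components matter, so the dimension need not grow with $m$.

Pairs $(s,s')$ are ordered and may have $s=s'$. We use the following fact (Davidson and Szarek (2001), Theorem II.13). For a standard Gaussian $a\times b$ matrix with $a\ge b$, and for $t\ge0$, each of the events
$$\sigma_{\min}\le\sqrt a-\sqrt b-t,\qquad \sigma_{\max}\ge\sqrt a+\sqrt b+t \tag{2}$$
has probability at most $e^{-t^2/2}$.

Section 2.1 makes $J$ proportional to $n$. Section 2.2 gives up logarithmic factors in $J$ to obtain a nearly optimal $\alpha$.

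### 2.1 Description of the Row-by-row Construction

Let $d=n+1$, $T=\lfloor n/100\rfloor$, and $J=\lfloor n/10^5\rfloor$. Write $\bar x=(1,x)\in\mathbb R^d$. Let $Q_s$ be the span of the vectors $\bar x$ for the points named so far with index $s$.

Take a standard Gaussian $T\times d$ matrix, and let $\Gamma_k$ consist of its first $k$ rows. When $k$ rows are in use, call a pair $(s,s')$ *bad* if $Q_s+Q_{s'}$ contains a unit vector $y$ with $|\Gamma_ky|^2<1/d$.

#### 2.1.1 The Framework of the Row-by-row Construction

*Initialization.* Let $k:=0$.

*Update polynomials.* After each move, repeat the following while $k<T$ and at least a fraction $1/18$ of the pairs are bad.

- Increment $k$.
- For each $s$, define $r_{k,s}(x):=\min_{y\in Q_s}|\Gamma_k(\bar x-y)|$.
- If $\|\Gamma_k\|\le2\sqrt d$, add $r_{k,s}^2/(4d^2)$ to $p_s$ for each $s$.

*Form endings.* Let $K$ be the final value of $k$. Choose points $x^\sigma\in X$ at mutual distances at least $1/4$, with $\Gamma_T\bar x^\sigma=0$. For ending $\sigma$, add $r_{K+1,s}^2/(4d^2)$ to $p_s$, where
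$$r_{K+1,s}(x):=2\sqrt d\ \operatorname{dist}(\bar x,\ Q_s+\mathbb R\bar x^\sigma).$$

Each added $r_{k,s}$ is the norm of a linear image of $\bar x$, under a map of norm at most $2\sqrt d$ that annihilates $Q_s$. At most $d$ terms are added. Hence the additions obey the rules.

#### 2.1.2 Correctness Proofs

**Proposition 2** *For $n\ge C$, the pair $\left(\lfloor n/10^5\rfloor,\ 1/(600(n+1)^2)\right)$ is attainable in $\mathbb R^n$.*

**Proof.** We first bound the number of rows used. For a pair $(s,s')$, let $M$ represent the quadratic form $|\Gamma_ky|^2$ on $Q_s+Q_{s'}$. Put
$$\Psi=\ln\det(M+dI)-\ln\det(M+I/d).$$
This is the sum, over the eigenvalues of $M$, of a positive decreasing function whose value at $0$ is $2\ln d$. By interlacing, adding one dimension to the subspace increases $\Psi$ by at most $2\ln d$. A move affects at most a fraction $2/m$ of the pairs. All moves together therefore increase the average of $\Psi$ by at most $4J\ln d$.

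A new row never increases $\Psi$. If $\gamma$ is its projection onto the subspace, the decrease equals
$$\ln\left(1+\gamma^T(M+I/d)^{-1}\gamma\right)-\ln\left(1+\gamma^T(M+dI)^{-1}\gamma\right).$$
The row is independent of the past. By Jensen's inequality, the second logarithm has conditional expectation at most $\ln2$. For a bad pair, the first is at least $\ln(dg^2/2)$ with $g$ standard normal. Since $\mathbb E\ln g^2$ is finite, the expected decrease for a bad pair is at least $\frac12\ln d$ when $n$ is large.

Each row used thus decreases the average of $\Psi$ by at least $(\ln d)/36$ in conditional expectation. The average starts at zero and is never negative. Hence $\mathbb EK\le144J$, and $K=T$ has probability at most $1/5$.

By (2), the following hold with probability tending to one as $n$ grows:

- $\|\Gamma_T\|\le2\sqrt d$;
- the first column of $\Gamma_T$ has norm at most $0.2\sqrt n$;
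- the remaining $T\times n$ block has least singular value at least $0.8\sqrt n$.

Fix an outcome with these properties and with $K<T$. The affine space $\{x\mid\Gamma_T\bar x=0\}$ has dimension $n-T\ge J$ and contains a point of norm at most $1/4$. Take a maximal $1/4$-separated set in the ball of radius $1/2$ about this point, within the affine space. By comparison of volumes it has at least $2^J$ elements. So the points $x^\sigma$ exist.

Since $K<T$, the fraction of bad pairs is below $1/18$ before each move. It is therefore always below $1/18+2/m\le1/9$.

Now fix $\sigma$ and $x$, and write $\Delta=\Delta^\sigma(x)$. Put $y_{0,s}=0$ and $r_{0,s}=0$. For $1\le k\le K$, let $y_{k,s}$ attain the minimum defining $r_{k,s}(x)$. Finally, write
$$\bar x=y_{K+1,s}+a_s\bar x^\sigma+v_s,\qquad y_{K+1,s}\in Q_s,\quad 2\sqrt d\,|v_s|=r_{K+1,s}(x).$$

Let $0\le k\le K$, and suppose that $(s,s')$ is not bad at the last moment when $k$ rows are in use. At that moment both $y_{k,s}$ and $y_{k+1,s'}$ lie in $Q_s+Q_{s'}$. Hence
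$$|y_{k+1,s'}-y_{k,s}|\le\sqrt d\,|\Gamma_k(y_{k+1,s'}-y_{k,s})|\le\sqrt d\,\big(r_{k,s}(x)+r_{k+1,s'}(x)\big). \tag{3}$$

Let $t_k$ be a median of the numbers $|y_{k,s}|$, so $t_0=0$. At least a fraction $1/4-1/9>1/8$ of the pairs satisfy (3) together with $|y_{k,s}|\le t_k$ and $|y_{k+1,s'}|\ge t_{k+1}$. For these pairs, the left side of (3) is at least $t_{k+1}-t_k$. Averaging over pairs, summing over $k$, and applying the Cauchy–Schwarz inequality gives
$$t_{K+1}\le\frac{16\sqrt d}m\sum_s\sum_{k=1}^{K+1}r_{k,s}(x)\le32d^2\Delta .$$

At least half of the indices have $|y_{K+1,s}|\le t_{K+1}$. One of them has $\sqrt{p^\sigma_s(x)}\le2\Delta$, and hence $|v_s|\le2\sqrt d\,\Delta$. For this index, $|\bar x-a_s\bar x^\sigma|\le34d^2\Delta$. The first coordinate gives the same bound for $|1-a_s|$, so
$$|x-x^\sigma|\le68d^2\Delta .$$
Every point of $E^\sigma$ is thus at distance less than $1/8$ from $x^\sigma$, and these sets are disjoint. □

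### 2.2 Description of the Dyadic Construction

Let $K=21J$, and let $\ell$ be the number of binary digits of $K$. Divide the moves into $20J$ consecutive rounds of at most $\lceil m/20\rceil\le m/10$ moves each. Append $J$ rounds without moves.

For $1\le k\le K$, let $b_k$ be the largest power of two dividing $k$, and put $k^-=k-b_k$. Regarding $k^-$ as the parent of $k$ gives a tree with root $0$ and depth at most $\ell$. Define
$$q_k=2\ell b_k,\qquad \nu_k=32\ell q_k,\qquad d=260\,\ell^3K .$$
We assume $n\ge d$ and work with the first $d$ coordinates, ignoring the others.

Let $\Gamma_k\in\mathbb R^{\nu_k\times d}$ and $u_k\in\mathbb R^d$ be independent and standard Gaussian. They are drawn at the end of round $k$. Since $\sum_kb_k\le\ell K$, the matrices $\Gamma_k$ and $u_k^T$ have at most $d/4$ rows in total.

Call a sequence of subspaces $U_k\subseteq\mathbb R^d$ *predictable* if $\dim U_k\le q_k$ and $U_k$ is determined by the draws of the rounds before $k$. Let $\Pi_kv$ be the point $y\in U_k$ minimizing $|\Gamma_k(v-y)|$. Almost surely this defines a linear map, which fixes $U_k$ and annihilates $\ker\Gamma_k$. Put
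$$R_0=I,\qquad R_k=(I-\Pi_k)R_{k^-},\qquad H_k=\sum_{j=1}^kR_j^T(\Gamma_j^T\Gamma_j+u_ju_j^T)R_j. \tag{4}$$

A component is *crowded at $k$* if it is named more than $\ell b_k$ times in rounds $k^-+1,\dots,k$. At most a fraction $1/(10\ell)$ of the components are crowded at $k$. A component is *regular at $k$* if it is crowded neither at $k$ nor at any positive ancestor of $k$. All components are regular at $0$, and at least a fraction $9/10$ are regular at each $k$.

If $s$ is crowded at $k$, let $U_{k,s}=\{0\}$. Otherwise let $U_{k,s}$ be the image under $R_{k^-,s}$ of the span of the points named with index $s$ in rounds $k^-+1,\dots,k$. Here $R_{k,s}$ and $H_{k,s}$ are given recursively by (4) for the sequence $U_{k,s}$. Induction along the tree shows:

$(\ast)$ If $s$ is regular at $k$, then $R_{k,s}$ annihilates every point named with index $s$ in rounds $1,\dots,k$.

Finally, define
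$$\beta=\tfrac14\sqrt{d/K},\qquad \phi_{0,s}(x)=\beta,\qquad \phi_{k,s}(x)=u_k^TR_{k,s}x\quad(k\ge1).$$

#### 2.2.1 The Framework of the Dyadic Construction

*Initialization.* Let $W:=C_1\ell^2d$, with $C_1$ from Proposition 4. Let $\sigma_k:=1$ for $k\le20J$.

*Update polynomials.* At the end of round $k$, draw $\Gamma_k$ and $u_k$. For each $s$ with $H_{k,s}\preceq WI$, do the following.

- If $s$ is regular at $k$, add $|\Gamma_kR_{k,s}x|^2/(4W)$ to $p_s$.
- If $s$ is regular at both $k$ and $k-1$, and was not named in round $k$, add the *link* $(\phi_{k,s}-\sigma_k\phi_{k-1,s})^2/(4W)$.

*Form endings.* The additions of the last $J$ rounds form the endings, one for each choice of the signs $\sigma_{20J+1},\dots,\sigma_K\in\{-1,1\}$. All endings use the same Gaussian draws.

By $(\ast)$, the additions vanish at the points already named. The first link goes only to components that have not been named at all. The homogeneous quadratic part of $4Wp_s$ is at most $4x^TH_{k,s}x\le4W|x|^2$, where $k$ is the last round that changed $p_s$. Also $p_s(0)\le\beta^2/(4W)\le1$. Hence the additions obey the rules.

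#### 2.2.2 Correctness Proofs

The main task is to show that the corrections in (4) do not accumulate. We use the matrix supermartingale method of Tropp (2011). It rests on a consequence of Lieb's concavity theorem: for a fixed symmetric matrix $Z$ and a random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}\exp(Z+Y)\le\operatorname{tr}\exp(Z+\ln\mathbb Ee^Y). \tag{5}$$

**Proposition 3** *Let $\xi_i\in\mathbb R^d$ be a finite adapted sequence, where $\xi_i$ is conditionally centered Gaussian with covariance $\Sigma_i$. Let $B>0$. With probability at least $1-1/d$, either $\operatorname{tr}\Sigma_i>B$ for some $i$, or*
$$\sum_i\xi_i\xi_i^T\preceq2\sum_i\Sigma_i+12B(\ln d)\,I .$$

**Proof.** Replace $\xi_i$ and $\Sigma_i$ by zero whenever $\operatorname{tr}\Sigma_i>B$. Put $\theta=1/(6B)$. For $\xi\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le B$,
$$\mathbb E\big[e^{\theta|\xi|^2}\xi\xi^T\big]=\det(I-2\theta\Sigma)^{-1/2}\,\Sigma(I-2\theta\Sigma)^{-1}\preceq(3/2)^{3/2}\Sigma\preceq2\Sigma .$$
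Since $e^{\theta\xi\xi^T}\preceq I+\theta e^{\theta|\xi|^2}\xi\xi^T$, we get $\ln\mathbb Ee^{\theta\xi\xi^T}\preceq2\theta\Sigma$. By (5), the process $\operatorname{tr}\exp\big(\theta\sum_{i\le j}(\xi_i\xi_i^T-2\Sigma_i)\big)$ is a supermartingale starting at $d$. Its final value exceeds $d^2$ with probability at most $1/d$. □

**Proposition 4** *There is an absolute constant $C_1\ge1$ with the following property. For $J\ge C$ and every predictable sequence, $H_K\preceq C_1\ell^2d\,I$ with probability at least $0.999$.*

**Proof.** Let $P$ be the orthogonal projection onto $U_k$. In round $k$, reveal $\Gamma_kP$ first. Choose an orthogonal matrix $O$, depending only on what has been revealed, that maps $\Gamma_kU_k$ into the span of the first $q_k$ coordinate vectors. Conditionally, the rows $g_{k,i}^T$ of $O\Gamma_k(I-P)$ are independent with distribution $N(0,I-P)$. Reveal them one at a time, and then reveal $u_k$.

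For a vector $v$, put $v'=(I-P)v$. Then $(I-\Pi_k)v=v'-\Pi_kv'$, and the two terms on the right are orthogonal. Moreover, $\Gamma_k\Pi_kv'$ is the orthogonal projection of $\Gamma_kv'$ onto $\Gamma_kU_k$. By (2), except with probability $e^{-\nu_k/32}$, we have $|\Gamma_ky|^2\ge\nu_k|y|^2/4$ on $U_k$.

Write $G_k=R_k^TR_k$ and $\xi_{k,i}=R_{k^-}^Tg_{k,i}$. Applied to $v=R_{k^-}x$, these observations give
$$R_k^T\Gamma_k^T\Gamma_kR_k\preceq\sum_{i\le\nu_k}\xi_{k,i}\xi_{k,i}^T,\qquad G_k\preceq G_{k^-}+\frac4{\nu_k}\sum_{i\le q_k}\xi_{k,i}\xi_{k,i}^T. \tag{6}$$

The conditional covariance of $\xi_{k,i}$ is at most $G_{k^-}$. Thus $\exp\big(|\xi_{k,i}|^2/(4\operatorname{tr}G_{k^-})\big)$ has conditional expectation at most $\sqrt2$. By Markov's inequality, except with probability $e^{-q_k}$,
$$\sum_{i\le q_k}|\xi_{k,i}|^2\le8q_k\operatorname{tr}G_{k^-}.$$
In that case $\operatorname{tr}G_k\le(1+1/\ell)\operatorname{tr}G_{k^-}$. Consequently, except with probability $2Ke^{-2\ell}$, both (6) and $\operatorname{tr}G_k\le ed$ hold for all $k$.

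Define weights, starting from the leaves of the tree, by
$$w_k=2+\sum_{j:\ j^-=k}\big((1+1/\ell)w_j+2\nu_j\big). \tag{7}$$
For $k\ge1$, the subtree of $k$ lies in $[k,k+b_k)$. In that interval $b_j$ takes at most $\ell$ values, and the value $2^i$ occurs at most $b_k/2^i$ times. So the numbers $\nu_j$ in the subtree sum to at most $\ell\nu_k$. Unrolling (7) and using $(1+1/\ell)^\ell\le e$ gives
$$w_k\le9\ell\nu_k\quad(k\ge1),\qquad w_0\le3d .$$

Apply Proposition 3 with $B=37e\ell d$ to the following vectors, in the order of revelation:
$$\sqrt{1+4w_k/\nu_k}\ \xi_{k,i}\quad(i\le q_k),\qquad \xi_{k,i}\quad(i>q_k),\qquad R_k^Tu_k .$$
Their conditional covariances have trace at most $B$ on the event above. Together with (6), we obtain
$$H_K+\sum_{k\ge1}w_k(G_k-G_{k^-})\preceq2\sum_{k\ge1}\Big[\Big(\nu_k+\frac{w_k}{8\ell}\Big)G_{k^-}+G_k\Big]+12B(\ln d)I .$$
Move the sum on the left to the right. By (7), the total coefficient of each $G_k$ with $k\ge1$ is nonpositive, and that of $G_0=I$ is at most $w_0$. Hence $H_K\preceq(3d+12B\ln d)I$.

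Since $\ln d\le C\ell$, this is the required bound. The failure probability is at most $1/d+2Ke^{-2\ell}$, which tends to zero as $J$ grows. □

**Proposition 5** *For $J\ge C$ and $n\ge CJ\ln^3J$, the pair $\left(J,\ c/(J\ln^2J)\right)$ is attainable in $\mathbb R^n$.*

**Proof.** For a pair $(s,s')$, the sequences $U_{k,s}$, $U_{k,s'}$, and $\tilde U_k=U_{k,s}+U_{k,s'}$ are predictable. Call the pair *good* if $H_K\preceq WI$ holds for all three. By Proposition 4 and Markov's inequality, with probability at least $0.7$, at least 99% of the pairs are good.

Stack all the matrices $\Gamma_k$ and $u_k^T$. By (2), except with probability $e^{-d/32}$, the resulting matrix has least singular value at least $\sqrt d/4$. Fix an outcome with both properties. A linear system with the stacked matrix and right-hand side $a$ then has a solution of norm at most $4|a|/\sqrt d$.

In particular, there is $x^\sigma\in X$ with
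$$\Gamma_kx^\sigma=0,\qquad u_k^Tx^\sigma=\beta\sigma_1\cdots\sigma_k\qquad(1\le k\le K).$$
Every $R_{k,s}$ fixes $x^\sigma$, so every $p_s^\sigma$ vanishes there.

Fix $\sigma$ and $x$. We next show that the two members of a good pair nearly agree. Let $\mathcal R$ be the set of positive $k$ at which both are regular. It contains the positive ancestors of each of its elements. Put $D_k=(R_{k,s}-R_{k,s'})x$, and let $z$ be the least-norm solution of
$$\Gamma_kz=-\Gamma_kD_k\quad(k\in\mathcal R),\qquad \Gamma_kz=0\quad(k\notin\mathcal R),\qquad u_k^Tz=0\quad(\text{all }k).$$
For $k\in\mathcal R$, the residual terms of round $k$ were added to both polynomials. Hence
$$|z|^2\le\frac{16}d\sum_{k\in\mathcal R}|\Gamma_kD_k|^2\le\frac{128W}d\big(p_s^\sigma(x)+p_{s'}^\sigma(x)\big).$$

Let $\tilde\Pi_k$ and $\tilde R_k$ be the maps belonging to $\tilde U_k$. We claim that $\tilde R_kz=z+D_k$ for $k\in\mathcal R\cup\{0\}$. This is clear for $k=0$. For $k\in\mathcal R$ we have $D_k-D_{k^-}\in\tilde U_k$ and $\Gamma_k(z+D_k)=0$. By induction,
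$$\tilde R_kz=(I-\tilde\Pi_k)(z+D_{k^-})=(I-\tilde\Pi_k)(z+D_k)=z+D_k .$$
It follows that $\phi_{k,s}(x)-\phi_{k,s'}(x)=u_k^T\tilde R_kz$. Since the pair is good,
$$\sum_{k\in\mathcal R}\big(\phi_{k,s}(x)-\phi_{k,s'}(x)\big)^2\le W|z|^2\le\frac{128W^2}d\big(p_s^\sigma(x)+p_{s'}^\sigma(x)\big). \tag{8}$$

Let $t_k$ be the least median of the numbers $\phi_{k,s}(x)$. Then $t_0=\beta$, and no $t_k$ depends on $\sigma$. Suppose that $t_k\ge\sigma_kt_{k-1}$; the opposite case is symmetric.

At least a fraction $0.2$ of the indices $s$ have $\phi_{k,s}(x)\ge t_k$, are regular at $k$ and $k-1$, and were not named in round $k$. At least a fraction $0.4$ of the indices $s'$ have $\sigma_k\phi_{k-1,s'}(x)\le\sigma_kt_{k-1}$ and are regular at $k-1$. Thus at least a fraction $0.07$ of all pairs are good and have all these properties. For each of them,
$$|t_k-\sigma_kt_{k-1}|\le|\phi_{k,s}(x)-\sigma_k\phi_{k-1,s}(x)|+|\phi_{k-1,s}(x)-\phi_{k-1,s'}(x)| .$$
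The first term on the right belongs to a link of $p_s^\sigma$. The second is zero for $k=1$, and otherwise occurs in (8).

Sum this inequality over $k$ and over the qualifying pairs. For each fixed pair, apply the Cauchy–Schwarz inequality to its sum over $k$. Since $W=C_1\ell^2d$, this gives
$$\sum_{k=1}^K|t_k-\sigma_kt_{k-1}|\le C\sqrt K\,\frac W{\sqrt d}\,\Delta^\sigma(x)\le C_2K\ell^2\beta\,\Delta^\sigma(x)$$
with an absolute constant $C_2$.

Take $\alpha\le1/(2C_2K\ell^2)$. If $x\in E^\sigma$, then $|t_k-\beta\sigma_1\cdots\sigma_k|\le\beta/2$ for every $k$. The signs of the medians therefore determine $\sigma$, and the sets $E^\sigma$ are disjoint. □

## 3 Lower Bounds for Minimization

In Section 3.1, we use one game to obtain bounds of order $Jm$, for averages and for systems of constraints. In Section 3.2, we repeat the game on shrinking balls to gain the factor $\ln(1/\epsilon)$.

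### 3.1 Using a Single Game

**Proposition 6** *Let $(J,\alpha)$ be attainable in $\mathbb R^n$, and let $m\ge36$. For every deterministic method making at most $Jm$ calls, there are nonnegative convex 1-Lipschitz components with a common zero in $X$ for which $f(\hat x)>\alpha/2$. There are also nonnegative quadratic components with 1-Lipschitz gradients and a common zero in $X$ for which $f(\hat x)>\alpha^2/2$.*

**Proof.** For the two claims, use respectively
$$f_s=\sqrt{p_s+\alpha^2/4}-\alpha/2\qquad\text{and}\qquad f_s=p_s/2 .$$
The player runs the method and answers each call from the current $f_s$. The move consists of $s$ and the point returned. Dummy moves are appended if necessary. The answers depend continuously on the polynomials and on the data of the call, so this is a Borel strategy.

Later additions preserve the value and gradient of $f_s$ at each returned point. They also preserve proximal answers, because the optimality condition involves only that gradient. Hence the method has the same run, and the same output, for every ending.

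In a play won by the adversary, choose an ending with $\hat x\notin E^\sigma$. The first claim follows from $f\ge\Delta^\sigma-\alpha/2$. The second follows from $f\ge(\Delta^\sigma)^2/2$. □

**Corollary 7** *Let $m\ge36$ and $n\ge C$.*

*(a) Let $\epsilon\le c/n^2$. Consider systems of $m$ convex 1-Lipschitz constraints $g^s\le0$ that have a solution in $X$. A deterministic method needs at least $cmn$ calls in the worst case to find a point with $\max_sg^s\le\epsilon$.*

*(b) Let $\epsilon\le c/n^4$. The deterministic complexity of the problems of class* (S) *with quadratic components lies between $cmn$ and $m(n+1)$.*

**Proof.** The lower bounds follow from Propositions 2 and 6, since a maximum is at least the average. A quadratic function is determined by $n+1$ first-order calls. □

### 3.2 Restarting on a Smaller Ball

Restarting a hard instance near its minimizer is a classical device of Nemirovsky and Yudin (1983). Here some components may already have been called near that point, and these cannot be changed. The many endings allow us to keep their number small.

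The other components are changed by the following replacement.

**Proposition 8** *Let $\lambda\ge1$, and let $g(\xi)=\frac12\xi^TH\xi$ with $I\preceq H\preceq\lambda I$. To each admissible $p$ one can assign a convex function $F_{H,p}$ with $400\lambda$-Lipschitz gradient such that:*

*(a) $F_{H,p}=g$ for $|\xi|\ge13\lambda$;*

*(b) $F_{H,p}(\xi)=\mathrm{const}+\frac12\big(|\xi|^2+(\lambda-1)p(\xi)\big)$ for $|\xi|\le4$;*

*(c) the value and gradient of $F_{H,p}$ at $\xi$ are continuous functions of $\xi$, $p(\xi)$, and $\nabla p(\xi)$.*

**Proof.** Let $N(\xi)=\sqrt{|\xi|^2+(\lambda-1)p(\xi)}$ and $a=5\sqrt\lambda$. Then $N$ is the norm of an affine map whose linear part has norm at most $\sqrt\lambda$, and $N\le\sqrt\lambda(|\xi|+1)$.

Put $\psi=N^2/2$ where $N\le a$, and $\psi=aN-a^2/2$ elsewhere. This function is convex, its gradient is $\lambda$-Lipschitz, and
$$0\le\psi\le5\lambda(|\xi|+1),\qquad|\nabla\psi|\le5\lambda .$$
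Let $\chi(t)$ equal $0$ for $t\le0$, equal $t^2/(2\lambda^2)$ for $0\le t\le\lambda^2$, and equal $t-\lambda^2/2$ for $t\ge\lambda^2$. Define
$$F_{H,p}=\psi+8\lambda+\lambda^2/2+\chi(g-\psi-8\lambda).$$
This is a convex function of $(\psi,g)$, nondecreasing in both arguments, so it is convex in $\xi$. Property (c) is immediate.

For $|\xi|\le4$ we have $g\le8\lambda$ and $N\le a$, which gives (b). For $|\xi|\ge13\lambda$ we have
$$g-\psi-8\lambda\ge|\xi|\,(|\xi|/2-5\lambda)-13\lambda>\lambda^2,$$
which gives (a).

Where the argument of $\chi$ lies in $[0,\lambda^2]$, we have $|\xi|<13\lambda$. There $g\le79\lambda^2$, and so $|\nabla g|^2\le2\lambda g\le158\lambda^3$. The gradient $(1-\chi')\nabla\psi+\chi'\nabla g$ of $F_{H,p}$ is locally Lipschitz. Almost everywhere, its derivative has norm at most
$$\lambda+\lambda^{-2}\big(2\cdot158\lambda^3+2\cdot25\lambda^2\big)\le400\lambda .\qquad\square$$

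#### 3.2.1 The Framework of the Restarted Construction

Let $(J,\alpha)$ be attainable with $\alpha\le1$, and put $\lambda=1+24/\alpha^2$. The components have the form $f_s(x)=\frac12|x|^2+h_s(x)$. We maintain a closed ball $\mathcal B$ with center $z$ and radius $\rho$. The construction has $L$ phases.

*Initialization.* Let $h_s(x):=\frac12|x|^2$, $z:=0$, and $\rho:=7\lambda/2$.

*Open phase.* Call $s$ *blocked* if an earlier call of component $s$ returned a point of $\mathcal B$. Let $r:=\rho/(14\lambda)$ and $\xi:=(x-z)/r$. On $\mathcal B$, write
$$h_s(x)=l_s(x)+\tfrac12(x-z)^TH_s(x-z)$$
with $l_s$ affine. Start a new game in the variable $\xi$, with the unblocked components only. For these components, replace $h_s$ on $\mathcal B$ by $l_s(x)+r^2F_{H_s,p_s}(\xi)$, where $p_s$ is the current polynomial of the game.

*Answer calls.* Answer the next $\lceil Jm/2\rceil$ calls from the current functions. Calls of unblocked components are moves, as in the proof of Proposition 6. Append dummy moves as needed, and select a play won by the adversary.

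*Close phase.* Let $z^\sigma$ minimize $f$ for ending $\sigma$, and let $\mathcal B^\sigma$ be the closed ball of radius $\alpha r/2$ about $z^\sigma$.

- In phase $L$, select an ending with $\hat x\notin\mathcal B^\sigma$, and stop.
- Otherwise select an ending whose ball contains the fewest returned points, counted with multiplicity, and let $\mathcal B:=\mathcal B^\sigma$.

$\rightarrow$ *Open phase.*

#### 3.2.2 Complexity Proofs

**Proposition 9** *Assume in addition that $m\ge72$ and $2^J\ge1+\lambda J$. Let a deterministic method make at most $LJm/2$ calls, where $L\ge1$ is an integer. Then there are 1-strongly convex components, with $401\lambda$-Lipschitz gradients and with Lipschitz constant $7\lambda$ on $X$, such that $x^\star\in X$ and*
$$|\hat x-x^\star|>\frac\alpha8\Big(\frac\alpha{28\lambda}\Big)^{L-1}.$$

**Proof.** By adding dummy calls, we may assume that all $L$ phases take place. We show that the following hold before each phase.

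1. Each $h_s$ is convex with $400\lambda$-Lipschitz gradient, and all earlier answers are correct.
2. On $\mathcal B$, each $h_s$ is quadratic with $I\preceq H_s\preceq\lambda I$.
3. The center $z$ minimizes $f$.
4. At most $m/\lambda$ earlier calls returned a point of $\mathcal B$.

They hold initially. Assume them before a phase. By 4, the number $m'$ of unblocked components is at least $m/2\ge36$. So the game can be played, and it allows $Jm'\ge\lceil Jm/2\rceil$ moves.

By Proposition 8(a), the replacement changes nothing near the boundary of $\mathcal B$. Hence it preserves convexity and the Lipschitz bound on the gradient. Answers of earlier phases remain correct, since they concern either blocked components or points outside $\mathcal B$. Answers of the present phase remain correct by Proposition 8(c). This proves 1 for every ending.

By 3, the terms linear in $x-z$ cancel in $\frac12|x|^2+\frac1m\sum_sl_s(x)$. For ending $\sigma$ and $|\xi|\le4$, the function $f/r^2$ therefore equals, up to a constant,
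$$\frac12\xi^TM\xi+\frac{\lambda-1}{2m}\sum_{s\ \text{unblocked}}p_s^\sigma(\xi),\qquad M=\Big(1+\frac{m'}m\Big)I+\frac1m\sum_{s\ \text{blocked}}H_s . \tag{9}$$
By 2 and 4, we have $2I\preceq M\preceq3I$. The polynomials have a common zero of norm at most $1$, where (9) is at most $3/2$. So the minimizer $\xi^\sigma$ of (9) satisfies
$$|\xi^\sigma|^2\le\frac32,\qquad \Delta^\sigma(\xi^\sigma)^2\le\frac1{m'}\sum_{s\ \text{unblocked}}p_s^\sigma(\xi^\sigma)\le\frac6{\lambda-1}=\frac{\alpha^2}4 .$$
Thus $z+r\xi^\sigma$ is a local minimizer of the convex function $f$, and it equals $z^\sigma$.

Since $\Delta^\sigma$ is 1-Lipschitz, the ball of radius $\alpha/2$ about $\xi^\sigma$ lies in $E^\sigma$. It also lies in $\{|\xi|\le4\}$. Hence the balls $\mathcal B^\sigma$ are disjoint subsets of $\mathcal B$, and each satisfies 2 and 3. One of them contains at most
$$2^{-J}(m/\lambda+Jm)\le m/\lambda$$
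returned points, which proves 4. Disjointness also permits the selection in the last phase.

The first phase has $r=1/4$. It produces a ball of radius $\alpha/8$ inside $X$. Each later phase produces a ball inside the previous one, with the radius multiplied by $\alpha/(28\lambda)$. This gives $x^\star\in X$ and the distance bound.

Finally, $f_s(x)=|x|^2$ for $|x|\ge7\lambda/2$. Directional derivatives of a convex function are nondecreasing along lines, so $|\nabla f_s|\le7\lambda$ inside that sphere. □

**Corollary 10** *Let $(J,\alpha)$ be attainable in $\mathbb R^n$ with $\alpha\le1$, and put $t=200/\alpha$. Assume $m\ge72$, $t\le V$, and $2^J\ge1+t^2J$. Then, in each of the three classes,*
$$\mathcal N\ge\frac{Jm}{24}\cdot\frac{\ln(1/\epsilon)}{\ln t}.$$

**Proof.** Put $y=\ln(1/\epsilon)/\ln t$. We have $\lambda\le t^2/1600$. Hence Proposition 9 applies, $401\lambda\le t^2$, and its distance bound is at least $t^{2-3L}$.

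In class (SC), we have $t^2\le\kappa$ and $y\ge2$. Take $L=\lfloor(y+2)/3\rfloor\ge y/6$. Then $t^{2-3L}\ge\epsilon$, so $LJm/2$ calls do not suffice.

In classes (L) and (S), suppose first that $y\ge6$. Take $L=\lfloor y/6\rfloor\ge y/12$, and divide the components by $t^2$. They then belong to both classes. By strong convexity, the error in the objective exceeds $\frac12t^{2-6L}\ge\epsilon$.

If $y<6$, Proposition 6 shows that $Jm$ calls do not suffice. Indeed, $\alpha/2\ge1/V$ and $\alpha^2/2\ge1/V^2$. □

**Theorem 11** *In each of the classes* (L), (S), *and* (SC), *let $m\ge72$ and $\tau=\min(n,V)\ge C$. Then the deterministic complexity satisfies*
$$c\,\frac{m\,\tau\ln(1/\epsilon)}{\ln^4\tau}\ \le\ \mathcal N\ \le\ C\,m\,\tau\ln(1/\epsilon).$$
*The lower bound allows both kinds of calls. The upper bound uses proximal calls only in class* (L) *with $\epsilon>1/n$.*

**Proof.** Take $J=\lfloor c\tau/\ln^3\tau\rfloor$ with $c$ small. Proposition 5 applies, and gives $t\le CJ\ln^2J\le\tau$. For large $\tau$, we also have $\alpha\le1$ and $2^J\ge1+t^2J$. Corollary 10 yields the lower bound.

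The upper bounds are classical; see Nemirovsky and Yudin (1983) and Nesterov (2004). Each step below costs $m$ calls.

If $f$ varies by at most $v$ on $X$, the center-of-gravity method reaches objective error $\delta\le v/2$ in $O(n\ln(v/\delta))$ steps. We may take $v=2$ and $\delta=\epsilon$ in (L) and (S), and $v=2\kappa$ and $\delta=\epsilon^2/2$ in (SC).

The accelerated gradient method needs $O(V)$ steps in (S), and $O(V\ln(1/\epsilon))$ steps in (SC).

In (L), apply the accelerated method to the Moreau envelopes of the components with parameter $\epsilon$, as Woodworth and Srebro (2016) do. On $X$ these differ from the components by at most $\epsilon/2$. Their gradients are $1/\epsilon$-Lipschitz and are given by proximal calls. Hence $O(V)$ steps suffice. □

Using Proposition 2 in Corollary 10, we have $J\ge cn$ and $t\le Cn^2$. This gives

**Theorem 12** *In each of the three classes, let $m\ge72$, $n\ge C$, and $V\ge Cn^2$. Then the deterministic complexity satisfies*
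$$c\,\frac{mn\ln(1/\epsilon)}{\ln n}\ \le\ \mathcal N\ \le\ C\,mn\ln(1/\epsilon).$$

**Remark 13** *Determinism is essential. Consider class* (SC) *with $\kappa=n^2$ and $m\ge n^2$, where $n$ is large. The randomized method of Johnson and Zhang (2013) reaches expected distance $\epsilon$ with $O((m+\kappa)\ln(\kappa/\epsilon))=O(m\ln(1/\epsilon))$ first-order calls. By Theorem 11, every deterministic method loses a factor of order at least $n/\ln^4n$. Thus variance reduction cannot be derandomized cheaply, even when the components greatly outnumber the variables.*

## 4 Summary and Conclusions

In the three classes considered, evaluating every component at every step is optimal among deterministic methods, up to a factor of order $\ln^4\tau$. This holds for every ratio of $m$ to $n$, once $m$ and $\tau$ exceed absolute constants. The lower bounds cover every deterministic rule for skipping components, aggregating or storing cuts, and adjusting tolerances. For quadratic components at high accuracy, learning every component completely is optimal up to a constant factor.

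These are worst-case results in a black-box model. They are consistent with the savings that inexact bundle methods achieve in practice. They show that a guarantee of larger savings must use randomization or further structure, such as a recourse matrix shared by the scenarios.

The remaining logarithmic gaps are open. In class (L) with $\epsilon>1/n$, our lower bound also holds when only first-order calls are allowed, but we do not claim that it is tight in that case.
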